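# Spherical location under high concentration: exact conditions for optimality and finite-sample bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paindaveine and Verdebout proved that highly concentrated, rotationally symmetric location models on the sphere are locally asymptotically normal (LAN), under sufficient conditions linking the angular function $f$, the concentration $\kappa$ and the sample size $n$. We give a necessary and sufficient condition for their expansion. We also show that the expansion is equivalent to a global property: the spherical mean is asymptotically sufficient and Fisher–von Mises–Langevin distributed. It holds along every sequence $\kappa_n\to\infty$ if and only if $f$ is locally absolutely continuous and $\int_{-\kappa}^{\kappa}f\int_{-\kappa}^{\kappa}(f')^2/f\sim f^2(\kappa)$. For $f(z)=\exp(z^b)$, we determine the admissible sequences $(\kappa_n)$ for every $b>0$. These results rest on a total variation bound that holds with an absolute constant for every sample size, dimension and rotationally symmetric density.

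*MSC 2020:* Primary 62H11, 62B15; secondary 62F05, 62F12.

*Keywords:* Asymptotic sufficiency, concentrated distributions, directional statistics, Le Cam distance, local asymptotic normality.

## 1. Introduction

Observations on the unit sphere $\mathcal S^{p-1}$ of $\mathbb R^p$ often cluster tightly around one direction $\theta$; see Mardia and Jupp (2000). A standard model gives them a density proportional to $f(\kappa x'\theta)$, with a concentration $\kappa>0$ and a non-decreasing angular function $f$. The choice $f=\exp$ gives the Fisher–von Mises–Langevin (FvML) laws. Inference on $\theta$ is usually based on the spherical mean $\hat\theta_n=\bar X_n/\|\bar X_n\|$ or on the Watson and Wald tests.

Early work on large concentrations, such as Watson (1984) and Fujikoshi and Watamori (1992), treats FvML samples of fixed size. Paindaveine and Verdebout (2020a), hereafter PV, allow a general $f$ and let $\kappa_n$ diverge with $n$. Their Theorem 5.1 is a LAN expansion at rate $(n\kappa_n\varphi_f(\kappa_n))^{-1/2}$, where $\varphi_f=f'/f$. Its central sequence is linear in $\bar X_n$, which makes the three classical procedures optimal. Paindaveine and Verdebout (2020b) obtain optimal tests in growing dimension for the FvML family. Outside that family, the theorem of PV is the strongest optimality result under high concentration that we know of.

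That theorem leaves three questions open.

(i) Its assumptions are only sufficient. For $f_b(z)=\exp(z^b)$, where $z^b:=\operatorname{sgn}(z)|z|^b$, PV verify them for $b\ge1$, and for $1/2<b<1$ when $\kappa_n^b$ exceeds a certain multiple of $\log n$. The range $b\le1/2$ is not covered.

(ii) Its conclusion is local in $\theta$, needs $n\to\infty$, and has no error bound.

(iii) The dimension is fixed.

We address all three. Theorem 3.1 compares the whole experiment with a single FvML observation, for every $n$ and $p$, and Theorem 3.2 gives a matching lower bound for its main term. Theorem 4.1 characterizes the expansion of PV along a given sequence, without assuming smoothness or monotonicity, and upgrades it to a global approximation. Theorem 4.2 identifies the functions $f$ for which it holds along all sequences. Theorem 4.3 settles the family $f_b$.

Several ingredients have antecedents. Bounding the error of a posterior approximation by a relative Fisher information, through a functional inequality, is the approach of Dehaene (2019), Kasprzak, Giordano and Broderick (2022) and Katsevich (2023). Here invariance lets us compute the mean of that information exactly, and $n$ cancels from the bound. For $n=1$, our bound is a spherical relative of an inequality of Shimizu (1975). Approximate optimality of the Euclidean mean goes back to Kagan (1970). The passage from LAN to quadratic mean differentiability is due to Le Cam (1986, Section 17.3). The role of $b=1/2$ is familiar from cusp models (Ibragimov and Has'minskii, 1981).

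Section 2 introduces a measure of departure from the FvML laws and determines when it vanishes. Section 3 contains the finite-sample bounds. Section 4 characterizes LAN, Section 5 treats tests, and Section 6 concludes. Proofs are in the appendix.

## 2. High concentration

Let $p\ge2$ and $d=p-1$. Write $\sigma$ for the uniform probability measure on $\mathcal S^{p-1}$, $\|\cdot\|_2$ for the norm of $L^2(\sigma)$, and $\|P-Q\|_{\rm TV}=\sup_B|P(B)-Q(B)|$. For a point or an observation $x$, put
$$
\Gamma_\theta=I_p-\theta\theta',\qquad u=x'\theta,\qquad v=\|\Gamma_\theta x\|=\sqrt{1-u^2}.
$$
A function $h$ on $[-1,1]$ is identified with $h_\theta(x)=h(x'\theta)$ when norms are taken.

A *profile* is a function $q\ge0$ on $[-1,1]$ such that $q_\theta$ is a density with respect to $\sigma$. The law of a random sample $X_1,\dots,X_n$ from $q_\theta$ is denoted by $\mathrm P^{(n)}_{\theta,q}$. An *angular function* is a non-decreasing $f:\mathbb R\to[0,\infty)$ that is positive on $(0,\infty)$. We write $q_{\kappa,f}$ for the profile proportional to $f(\kappa s)$.

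The profile $g_\lambda(s)\propto e^{\lambda s}$ defines the law $\mathrm{FvML}(\theta,\lambda)$. Under $\sigma$, the density of $u$ is proportional to $(1-s^2)^{d/2-1}$. Hence, under $g_\lambda$ with $p$ fixed,
$$
\lambda(1-u)\xrightarrow{\mathcal D}\mathrm{Gamma}(d/2,1)\qquad\text{as }\lambda\to\infty. \tag{2.1}
$$

Call $q$ *regular* if $h=\sqrt q$ satisfies $h_\theta\in W^{1,2}(\mathcal S^{p-1})$, that is, if the Fisher information for $\theta$ is finite. For such $q$, put $\psi=2h'/h$ on $\{h>0\}$ and
$$
D(q,\lambda)=\frac1\lambda\int\big(2h'(u)-\lambda h(u)\big)^2v^2\,d\sigma=\frac1\lambda\,\mathrm E\big[(\psi(u)-\lambda)^2v^2\big].
$$
This is a normalized Fisher information of $q$ relative to $g_\lambda$. For an arbitrary profile, put
$$
D_n(q,\lambda)=\inf_{\tilde q\text{ regular}}\Big\{D(\tilde q,\lambda)+n\big\|\sqrt q-\sqrt{\tilde q}\big\|_2^2\Big\}.
$$
The infimum discounts features of $q$ that $n$ observations cannot detect. Clearly $D_1\le D_2\le\dots\le D$, where $D=\infty$ for non-regular profiles.

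Let $\mathcal F_*$ be the class of angular functions such that $\sqrt f\in W^{1,2}_{\rm loc}(\mathbb R)$ and
$$
\lim_{\kappa\to\infty}\frac{F(\kappa)I(\kappa)}{f^2(\kappa)}=1,\qquad\text{where } F(\kappa)=\int_{-\kappa}^\kappa f,\quad I(\kappa)=\int_{-\kappa}^\kappa\frac{(f')^2}{f}, \tag{2.2}
$$
with $0/0=0$. Condition (2.2) asks for asymptotic equality in the Cauchy–Schwarz inequality $(f(\kappa)-f(-\kappa))^2\le F(\kappa)I(\kappa)$. It involves neither $n$ nor $p$. Put $\lambda_f(\kappa)=\kappa f(\kappa)/F(\kappa)$.

**Theorem 2.1.** *Fix $p\ge2$ and an angular function $f$. There is a function $\lambda(\kappa)\to\infty$ with $D(q_{\kappa,f},\lambda(\kappa))\to0$ as $\kappa\to\infty$ if and only if $f\in\mathcal F_*$. In that case one may take $\lambda=\lambda_f$.*

A condition of von Mises type, as used in extreme value theory, is sufficient.

**Proposition 2.1.** *Let $f$ be an angular function with $\sqrt f\in W^{1,2}_{\rm loc}(\mathbb R)$ and $\int_{-\infty}^0(f')^2/f<\infty$. Assume that $\varphi_f$ is positive and $C^1$ near $\infty$, with $(1/\varphi_f)'\to0$. Then $f\in\mathcal F_*$ and $\lambda_f(\kappa)\sim\kappa\varphi_f(\kappa)$. Moreover, $f_b\in\mathcal F_*$ if and only if $b>1/2$.*

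## 3. Point estimation

Let $\bar{\mathrm P}=\int\mathrm P^{(n)}_{\theta,q}\,d\sigma(\theta)$, with expectation $\bar{\mathrm E}$. By invariance, $\hat\theta_n$ is uniform under $\bar{\mathrm P}$. For $K>0$, we may therefore define probability measures $\mathrm Q_\theta$ and a distance $\delta_n$ by
$$
d\mathrm Q_\theta=g_K(\hat\theta_n'\theta)\,d\bar{\mathrm P},\qquad \delta_n(q,K)=\big\|\mathrm P^{(n)}_{\theta,q}-\mathrm Q_\theta\big\|_{\rm TV}.
$$
In the family $(\mathrm Q_\theta)$, the spherical mean is exactly sufficient and has law $\mathrm{FvML}(\theta,K)$. The distance does not depend on $\theta$, and averaging over $\theta$ gives
$$
\delta_n(q,K)=\bar{\mathrm E}\,\big\|\Pi-\mathrm{FvML}(\hat\theta_n,K)\big\|_{\rm TV}, \tag{3.1}
$$
where $\Pi$ is the posterior for the uniform prior. For $n=1$, $\delta_1(q,K)$ is simply the total variation distance between the laws with profiles $q$ and $g_K$.

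A bound on $\delta_n=\delta_n(q,K)$ has three immediate consequences.

* The law of $\hat\theta_n$ is within $\delta_n$ of $\mathrm{FvML}(\theta,K)$ in total variation.
* The Le Cam distance between the full experiment, indexed by $\theta\in\mathcal S^{p-1}$, and one $\mathrm{FvML}(\theta,K)$ observation is at most $\delta_n$.
* For any $[0,1]$-valued loss that is non-decreasing in the distance to $\theta$, the risk of $\hat\theta_n$ is within $2\delta_n$ of the minimax risk. Indeed, under $(\mathrm Q_\theta)$ it is a Bayes estimator with constant risk.

For $\lambda>0$, let $u_0\in(0,1)$ solve $\lambda(1-u_0^2)=du_0$, and put $\rho=\{u_0^2+(1-u_0^2)/n\}^{1/2}$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $n\ge1$, $p\ge2$, $\lambda>0$ and every profile $q$,*
$$
\delta_n(q,n\lambda\rho)\le C\Big(\sqrt{D_n(q,\lambda)}+\frac p\lambda\Big),\qquad
\delta_n(q,n\lambda)\le C\Big(\sqrt{D_n(q,\lambda)}+\frac{p^{3/2}}\lambda\Big).
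$$

Since $D_n\le D$, the error does not accumulate with $n$. To assess sharpness, put $\delta^*(q)=\sup_n\inf_K\delta_n(q,K)$. For a regular profile with $e_1=\mathrm E[u]>0$, let
$$
J=\frac{\mathrm E[\psi^2(u)v^2]}d,\qquad \mathrm{eff}(q)=\frac{d\,e_1^2}{J\,\mathrm E[v^2]},\qquad \mathcal L(q)=d\Big(\frac1{\mathrm{eff}(q)}-1\Big).
$$
Here $J\Gamma_\theta$ is the Fisher information, and $\mathrm{eff}(q)\le1$ is the usual fixed-$q$ asymptotic efficiency of $\hat\theta_n$.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for every $p\ge2$ and every regular profile with $e_1>0$,*
$$
c\min\big(1,\sqrt{\mathcal L(q)}\big)\le\delta^*(q)\le C\big(\sqrt{\mathcal L(q)}+1-e_1\big).
$$

High concentration means $e_1\to1$. In that regime, whatever the behavior of $p$, the approximation holds uniformly in $n$ exactly when $1-\mathrm{eff}(q)=o(1/p)$. For the running example, the bound is explicit.

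**Proposition 3.1.** *For $b>1/2$, there is a constant $C_b$ such that $\delta^*(q_{\kappa,f_b})\le C_b\,p/\kappa^b$ for all $p\ge2$ and $\kappa>0$.*

## 4. Local asymptotic normality

In this section and the next, $p$ is fixed. Let $(q_n)$ be a sequence of profiles, let $\lambda_n\to\infty$, and put $\nu_n=(n\lambda_n)^{-1/2}$ and $\Delta_n=\nu_n^{-1}\Gamma_\theta\bar X_n$. We say that $\mathrm{LAN}(\lambda_n)$ holds if, under $\mathrm P^{(n)}_{\theta,q_n}$,
$$
\log\frac{d\mathrm P^{(n)}_{\theta+\nu_n\tau_n,q_n}}{d\mathrm P^{(n)}_{\theta,q_n}}=\tau_n'\Delta_n-\frac12\tau_n'\Gamma_\theta\tau_n+o_{\rm P}(1)
\quad\text{and}\quad\Delta_n\xrightarrow{\mathcal D}\mathcal N(0,\Gamma_\theta) \tag{4.1}
$$
for every bounded $(\tau_n)$ with $\theta+\nu_n\tau_n\in\mathcal S^{p-1}$. For $q_n=q_{\kappa_n,f}$ and $\lambda_n=\kappa_n\varphi_f(\kappa_n)$, this is the conclusion of Theorem 5.1 of PV.

**Theorem 4.1.** *For arbitrary profiles $q_n$ and $\lambda_n\to\infty$, the following are equivalent:*

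*(i) $\mathrm{LAN}(\lambda_n)$ holds;*

*(ii) $\delta_n(q_n,n\lambda_n)\to0$, and $u\to1$ in probability under $q_n$;*

*(iii) $D_n(q_n,\lambda_n)\to0$.*

Thus, whenever the expansion of PV holds for all bounded $(\tau_n)$, the global conclusions of Section 3 hold too. The next result makes the condition explicit when $\kappa_n$ may diverge at any rate.

**Theorem 4.2.** *For an angular function $f$, the following are equivalent:*

*(i) for every $\kappa_n\to\infty$, the profiles $q_{\kappa_n,f}$ satisfy $\mathrm{LAN}(\lambda_n)$ for some $\lambda_n\to\infty$;*

*(ii) as $\kappa\to\infty$, $\lambda_f(\kappa)\to\infty$ and $\sup_{n\ge1}\delta_n(q_{\kappa,f},n\lambda_f(\kappa))\to0$;*

*(iii) $f\in\mathcal F_*$.*

*In that case, (i) holds with $\lambda_n=\lambda_f(\kappa_n)$.*

Part (ii) also gives optimality in the classical regime where $n$ is fixed and $\kappa\to\infty$. Outside $\mathcal F_*$, the answer depends on $(\kappa_n)$. For $0<b\le1/2$, put
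$$
\zeta_n=\ell_b(n)\,\kappa_n^{\,b(p+2-2b)/2}\,e^{-\kappa_n^b},\qquad
\ell_b(n)=\begin{cases}n^{1/2-b},&b<1/2,\\ \log n,&b=1/2.\end{cases}
$$

**Theorem 4.3.** *Let $\kappa_n\to\infty$, $q_n=q_{\kappa_n,f_b}$ and $\lambda_n=b\kappa_n^b$.*

*(i) If $b>1/2$, then $\mathrm{LAN}(\lambda_n)$ holds.*

*(ii) If $0<b\le1/2$, then $\mathrm{LAN}(\lambda_n)$ holds if and only if $\zeta_n\to0$. Otherwise, $\mathrm{LAN}(\lambda_n')$ fails for every $\lambda_n'\to\infty$.*

*(iii) If $0<b\le1/2$ and $\zeta_n\to\infty$, there are $\theta_n$ with $\|\theta_n-\theta\|=o(\nu_n)$ and $\|\mathrm P^{(n)}_{\theta_n,q_n}-\mathrm P^{(n)}_{\theta,q_n}\|_{\rm TV}\to1$.*

The growth restriction of PV for $1/2<b<1$ is therefore unnecessary. To first order, the true boundary is $\kappa_n^b=(1/2-b)\log n$ for $b<1/2$, and $\sqrt{\kappa_n}=\log\log n$ for $b=1/2$.

## 5. Hypothesis testing

The Watson and Wald tests of $\mathcal H_0:\theta=\theta_0$ compare
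$$
W_n=\frac{nd\,\|\Gamma_{\theta_0}\bar X_n\|^2}{1-n^{-1}\sum_{i=1}^n(X_i'\theta_0)^2}\qquad\text{and}\qquad S_n=(\hat\theta_n'\theta_0)^2\,W_n
$$
with the upper $\alpha$-quantile of $\chi^2_d$. Their optimality needs no further moment condition.

**Proposition 5.1.** *Under the equivalent conditions of Theorem 4.1, with $\theta=\theta_0$, both statistics equal $\|\Delta_n\|^2+o_{\rm P}(1)$ under $\mathcal H_0$. Both tests are locally asymptotically maximin. Under $\theta_0+\nu_n\tau_n$ with $\tau_n\to\tau$, both statistics converge in law to $\chi^2_d(\|\tau\|^2)$.*

In the setting of Theorem 4.3(iii), these tests do not even attain the best rate. By Proposition 2.1 and Theorem 4.1 of PV, their power under $f_b$ tends to $\alpha$ at distance $o(\nu_n)$. Yet the likelihood ratio test against $\theta_n$ has both error probabilities tending to zero.

## 6. Wrap up

The LAN expansion of PV holds exactly when $D_n\to0$, and it then extends to a global reduction of the sample to its spherical mean. For a fixed angular function and unrestricted $\kappa_n$, the criterion is (2.2). The bounds of Section 3 hold in every dimension, whereas Section 4 keeps $p$ fixed. The necessity statements concern LAN with the linear central sequence of (4.1), and do not exclude LAN with another central sequence. We have not identified the limit experiment for $f_b$ when $\zeta_n$ has a finite positive limit.

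## Appendix A: Proofs

In Section A.2, the constants $c,C$ are absolute. In Section A.3, they depend at most on $b$. Elsewhere they may depend on $p$ and $f$. Section A.2 does not use Section A.1.

### A.1. Proofs of Theorem 2.1 and Proposition 2.1

Given $\kappa,\lambda>0$, put $a=\kappa/\lambda$, $y=\lambda(1-s)\in[0,2\lambda]$ and $\omega(y)=y(2-y/\lambda)=\lambda(1-s^2)$. Let $w(y)$ be a positive multiple of $\sqrt{f(\kappa-ay)}$. Then $\lambda(1-u)$ has density proportional to $w^2\omega^{d/2-1}$. If $\sqrt f\in W^{1,2}_{\rm loc}$ and $r=2w'+w$, then
$$
D(q_{\kappa,f},\lambda)=\int_0^{2\lambda}r^2\omega^{d/2}\Big/\int_0^{2\lambda}w^2\omega^{d/2-1}, \tag{A.1}
$$
$$
w(y)=w(t)e^{-(y-t)/2}+\frac12\int_t^ye^{-(y-z)/2}r(z)\,dz\qquad(t\le y). \tag{A.2}
$$

**Proof of Theorem 2.1.** *Sufficiency.* Let $f\in\mathcal F_*$. If $f$ were bounded, the ratio in (2.2) would vanish identically or diverge. So $f$ is unbounded, and $f(-\kappa)/f(\kappa)\to0$.

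Take $\lambda=\lambda_f(\kappa)$, so that $a=a(\kappa)=F(\kappa)/f(\kappa)$, and normalize $w(0)=1$. Then $\int w^2=1$ and $4\int (w')^2=FI/f^2$. Therefore
$$
\int_0^{2\lambda}r^2=\frac{F(\kappa)I(\kappa)}{f^2(\kappa)}-1+\frac{2f(-\kappa)}{f(\kappa)}\to0. \tag{A.3}
$$
By (A.2) and Cauchy–Schwarz, $\sup_{[0,2\lambda]}|w(y)-e^{-y/2}|\to0$. Taking $y=2\lambda$ shows that $\lambda\to\infty$. The denominator in (A.1) is then bounded away from zero. Also,
$$
\frac{f(\kappa-a)}{f(\kappa)}=w^2(1)\to e^{-1},\qquad
\frac{F(\kappa-a)}{F(\kappa)}=1-\int_0^1w^2-\int_{2\lambda-1}^{2\lambda}w^2\to e^{-1}.
$$
It follows that $a(\kappa-a(\kappa))/a(\kappa)\to1$ and, by (2.2), that $I(\kappa-a)/I(\kappa)\to e^{-1}$.

Fix $\eta>1$ with $\eta^d<2$. Choose $z_*>0$ such that, for $z\ge z_*$ and $G\in\{F,I\}$,
$$
a(z)\le z/2,\qquad a(z-a(z))\le\eta\,a(z),\qquad G(z-a(z))\le G(z)/2 .
$$
Put $z_0=\kappa\ge z_*$ and $z_{j+1}=z_j-a(z_j)$. Since $F(z_*)>0$, there is a first $N$ with $z_N<z_*$. For $j\le N$,
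$$
G(z_j)\le2^{-j}G(\kappa),\qquad a(z_j)\le\eta^ja(\kappa),\qquad \kappa-z_j\le j\eta^ja(\kappa).
$$
As $z_N\in[z_*/2,z_*]$, we have $z_N\le Ca(z_N)$, whence $\kappa\le(N+C)\eta^Na(\kappa)$. Splitting $[0,\kappa]$ at the points $z_j$ gives
$$
\frac1{G(\kappa)}\int_0^\kappa\Big(\frac{\kappa-z}{a(\kappa)}\Big)^d\,dG(z)\le\sum_{j\ge0}2^{-j}\big((j+C)\eta^{j+1}\big)^d<\infty .
$$
Since $\omega\le2(\kappa-|\kappa s|)/a(\kappa)$, this yields $\int(4(w')^2+w^2)\,\omega^d=O(1)$, and so $\int r^2\omega^d=O(1)$. By (A.3) and Cauchy–Schwarz, the numerator in (A.1) tends to zero.

*Necessity.* The profiles $q_{\kappa,f}$ are regular for all large $\kappa$. So $\sqrt f$ agrees almost everywhere with a continuous $W^{1,2}_{\rm loc}$ function, and by monotonicity it agrees everywhere. Normalize $w$ so that the denominator in (A.1) is one.

By Theorem 3.1 with $n=1$ and (2.1), $\lambda(1-u)$ converges in law to $\mathrm{Gamma}(d/2,1)$. For large $\kappa$, the median $s_\kappa$ of $u$ thus lies in $(0,1)$, where the density is positive. It is therefore unique and continuous in $\kappa$. Moreover, $t=\lambda(1-s_\kappa)$ has a finite positive limit.

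On $[t,2\lambda-t]$ we have $\omega\ge t$, so $\int_t^{2\lambda-t}r^2\to0$. Since $w$ is non-increasing,
$$
w^2(t)\int_t^{t+1}\omega^{d/2-1}\ge\mathrm P[t\le\lambda(1-u)\le t+1],
$$
so $w(t)$ is bounded away from zero. By (A.2) and Young's convolution inequality, $w-w(t)e^{-(\cdot-t)/2}$ tends to zero in $L^2(t,2\lambda-t)$. Hence the norms of $w$ and of $2w'=r-w$ in that space are both equivalent to $w(t)$. At $z=\kappa s_\kappa=\kappa-at$, this gives
$$
\frac{F(z)I(z)}{f^2(z)}=\frac1{w^4(t)}\int_t^{2\lambda-t}w^2\int_t^{2\lambda-t}4(w')^2\to1 .
$$
The map $\kappa\mapsto\kappa s_\kappa\le\kappa$ is continuous and diverges, so it takes all large values. This proves (2.2). $\square$

**Proof of Proposition 2.1.** Since $1/\varphi_f(z)=o(z)$, both $f$ and $f\varphi_f^2$ grow faster than every power. The contributions of $[-\kappa,0]$ to $F$ and $I$ are thus negligible. Integrating
$$
(f/\varphi_f)'=f\,\{1+(1/\varphi_f)'\},\qquad(f\varphi_f)'=f\varphi_f^2\,\{1-(1/\varphi_f)'\}
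$$
gives $F\sim f/\varphi_f$ and $I\sim f\varphi_f$, which proves the first claim. The function $(f_b')^2/f_b=b^2|z|^{2b-2}e^{z^b}$ is integrable at zero exactly when $b>1/2$, and the other assumptions then hold. $\square$

### A.2. Proof of Theorem 3.1

If $q=h^2$ is regular, the heat semigroup approximates $h_\theta$ in $W^{1,2}$ by smooth, positive, rotationally symmetric functions. For Lipschitz $\chi$, we have
$$
\mathrm E\big[\chi'(u)v^2-d\,u\chi(u)+\psi(u)\chi(u)v^2\big]=0. \tag{A.4}
$$
For smooth $q$, this follows by integrating the derivative of $\chi(s)(1-s^2)^{d/2}q(s)$. It extends to regular $q$ by approximation. We need two lemmas.

**Lemma A.1.** *If $D=D(q,\lambda)\le1$, then*
$$
m:=\mathrm E[v^2]\le\frac{3d}\lambda,\qquad \mathrm E|u-u_0|\le C\Big(\frac{\sqrt d}\lambda+\frac Dd\Big),\qquad \mathrm E[1-u]\le C\Big(\frac d\lambda+D\Big).
$$
*Moreover, for all $K,M>0$,*
$$
\|\mathrm{FvML}(\theta,K)-\mathrm{FvML}(\theta,M)\|_{\rm TV}\le C\sqrt d\,|\log(K/M)|. \tag{A.5}
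$$

**Proof.** By (A.4) and Cauchy–Schwarz,
$$
\mathrm E[(\lambda v^2-du)\chi]\le-\mathrm E[\chi'v^2]+\big(\lambda D\,\mathrm E[\chi^2v^2]\big)^{1/2}. \tag{A.6}
$$
Taking $\chi=1$ gives $\lambda m\le d+(\lambda m+D)/2$, which is the first claim.

Taking $\chi=u_-=\max(-u,0)$ gives
$$
\lambda\mathrm E[v^2u_-]+d\,\mathrm E[u_-^2]\le m+D/4+\lambda\mathrm E[v^2u_-^2].
$$
As $u_-^2\le u_-$, we obtain $\mathrm P[u<-1/2]\le4\mathrm E[u_-^2]\le12/\lambda+D/d$.

Now let $\eta=\sqrt d/\lambda$, and let $\chi$ be $(u_0-u)/\eta$ truncated to $[-1,1]$. We have $\lambda v^2-du=\lambda(u_0-u)(u+1/u_0)$. So the integrand on the left of (A.6) is non-negative, and it is at least $\lambda(|u-u_0|-\eta)/2$ when $u\ge-1/2$. Hence
$$
\mathrm E\big[|u-u_0|;\,u\ge-1/2\big]\le\eta+\frac2\lambda\Big(\frac m\eta+\sqrt{\lambda Dm}\Big)\le\frac{11\sqrt d}\lambda .
$$
The second claim follows. So does the third, since $1-u_0\le1-u_0^2\le d/\lambda$.

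Finally, $\partial_\lambda g_\lambda=(u-\mathrm E u)g_\lambda$ and $D(g_\lambda,\lambda)=0$. The second claim gives $\int|\partial_\lambda g_\lambda|\,d\sigma\le C\sqrt d/\lambda$, and integrating in $\lambda$ yields (A.5). $\square$

**Lemma A.2.** *Let $\mu=\mathrm{FvML}(t,M)$ with $M\ge8$, and let $\mathcal C=\{\vartheta:\vartheta't>1/2\}$. If $\Pi$ has a smooth positive density $\pi$, then*
$$
\|\Pi-\mu\|_{\rm TV}\le\Pi(\mathcal C^c)+\mu(\mathcal C^c)+\Big(\frac1{2M}\int\|\nabla\log\pi(\vartheta)-M\Gamma_\vartheta t\|^2\,d\Pi(\vartheta)\Big)^{1/2},
$$
*where $\nabla$ is the spherical gradient.*

**Proof.** Let $\Pi_{\mathcal C}$ and $\mu_{\mathcal C}$ be the conditional laws on $\mathcal C$. Use the coordinate $y=\Gamma_t\vartheta$, which ranges over a ball, and put $s=(1-\|y\|^2)^{1/2}>1/2$. The spherical metric is $I_d+yy'/s^2$. The law $\mu_{\mathcal C}$ has Lebesgue density proportional to $e^{-V}$, where $V=-Ms+\log s$. Its Euclidean Hessian satisfies
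$$
V''=\Big(\frac Ms-\frac1{s^2}\Big)I_d+\Big(\frac Ms-\frac2{s^2}\Big)\frac{yy'}{s^2}\ \ge\ \frac M2\Big(I_d+\frac{yy'}{s^2}\Big).
$$
For a law proportional to $e^{-V}$ on an open convex set, with $V''>0$, the Brascamp–Lieb inequality states that $\operatorname{Var}G\le\mathrm E[(\partial_yG)'(V'')^{-1}\partial_yG]$ (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). Here it gives $\operatorname{Var}_{\mu_{\mathcal C}}G\le(2/M)\int\|\nabla G\|^2d\mu_{\mathcal C}$. With $G=(d\Pi_{\mathcal C}/d\mu_{\mathcal C})^{1/2}$, we get
$$
\|\Pi_{\mathcal C}-\mu_{\mathcal C}\|_{\rm TV}^2\le1-\Big(\int G\,d\mu_{\mathcal C}\Big)^2\le\frac1{2M}\int\|\nabla\log\pi-M\Gamma_\vartheta t\|^2\,d\Pi_{\mathcal C}.
$$
To conclude, use $\|\Pi-\mu\|_{\rm TV}\le\Pi(\mathcal C^c)+\mu(\mathcal C^c)+\Pi(\mathcal C)\|\Pi_{\mathcal C}-\mu_{\mathcal C}\|_{\rm TV}$. $\square$

**Proof of Theorem 3.1.** *Step 1: reduction.* Replacing $q$ by $\tilde q$ changes $\mathrm P^{(n)}_{\theta,q}$, and hence $\bar{\mathrm P}$, by at most $\sqrt n\|\sqrt q-\sqrt{\tilde q}\|_2$ in total variation. The change in $\mathrm Q_\theta$ does not depend on $\theta$, and its average over $\theta$ equals the change in $\bar{\mathrm P}$. Thus
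$$
|\delta_n(q,K)-\delta_n(\tilde q,K)|\le2\sqrt n\,\|\sqrt q-\sqrt{\tilde q}\|_2 .
$$
It therefore suffices to prove the theorem with $D=D(q,\lambda)$ in place of $D_n$. By approximation, we may take $q_\theta$ smooth and positive. Since $\delta_n\le1$, we may also assume $D\le1$ and $\lambda\ge16p$. Then $\rho\ge u_0\ge1/2$.

Put $R=\|\bar X_n\|$, $u_i=X_i'\theta$, $\bar u=\bar X_n'\theta$, $M=n\lambda R$, $K=n\lambda\rho$ and $\Omega=\{R\ge1/2\}$. Write $\mu_M=\mathrm{FvML}(\hat\theta_n,M)$. By (3.1),
$$
\delta_n(q,K)\le\bar{\mathrm P}(\Omega^c)+\bar{\mathrm E}\big[\|\Pi-\mu_M\|_{\rm TV};\Omega\big]+\bar{\mathrm E}\big[\|\mu_M-\mu_K\|_{\rm TV};\Omega\big]. \tag{A.7}
$$
An orthogonally invariant function of the parameter and the data has the same mean under their joint Bayesian law as under $\mathrm P^{(n)}_{\theta,q}$. We use this repeatedly.

*Step 2: the first two terms.* Apply Lemma A.2 on $\Omega$, with $t=\hat\theta_n$. Both $\bar{\mathrm P}(\Omega^c)$ and $\bar{\mathrm E}\,\Pi(\mathcal C^c)=\mathrm P[\hat\theta_n'\theta\le1/2]$ are at most
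$$
\mathrm P[\bar u\le1/2]\le2\mathrm E[1-u]\le C(d/\lambda+D).
$$
On $\Omega$, Lemma A.1 applied to $g_M$ gives $\mu_M(\mathcal C^c)\le Cd/\lambda$. Next,
$$
\nabla\log\pi(\vartheta)-M\Gamma_\vartheta\hat\theta_n=\sum_{i=1}^n\big(\psi(X_i'\vartheta)-\lambda\big)\Gamma_\vartheta X_i .
$$
Given $\vartheta$, the summands are independent, and they are centered by rotational symmetry. So the mean squared norm of the sum is exactly $n\lambda D$. Since $2M\ge n\lambda$ on $\Omega$, the last term of Lemma A.2 contributes at most $\sqrt D$.

*Step 3: the third term.* We have
$$
R^2=\bar u^2+\frac1{n^2}\sum_i(1-u_i^2)+\frac1{n^2}\sum_{i\ne j}X_i'\Gamma_\theta X_j .
$$
The last term has second moment $2(n-1)m^2/(n^3d)$. By the definition of $\rho$ and Lemma A.1,
$$
\mathrm E|R^2-\rho^2|\le4\,\mathrm E|u-u_0|+m\sqrt{2/d}\le C\big(\sqrt d/\lambda+D/d\big).
$$
On $\Omega$, $|\log(M/K)|\le2|R^2-\rho^2|$. By (A.5), the third term of (A.7) is at most $C(d/\lambda+D)$. This proves the first bound. The second follows from (3.1), (A.5) and $|\log\rho|\le2d/\lambda$. $\square$

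### A.3. Proofs of Theorem 3.2 and Proposition 3.1

**Proof of Theorem 3.2.** By (A.4), $\mathrm E[\psi v^2]=de_1$, so $J>0$. For $\lambda=de_1/m$, expanding the square gives $D(q,\lambda)=e_1\mathcal L(q)$. If $e_1\ge1/2$, then $p/\lambda\le4m\le8(1-e_1)$, and Theorem 3.1 gives the upper bound. If $e_1<1/2$, that bound is trivial.

For the lower bound, assume $\mathcal L(q)>0$, fix $q$ and let $n\to\infty$. We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) in a stereographic chart centered at $\theta$. Its assumptions hold:

* the model is differentiable in quadratic mean, with non-singular information, because $h_\theta\in W^{1,2}$ and $J>0$;
* the prior has a continuous positive density;
* tests based on $\|\bar X_n-e_1\theta\|$ are uniformly consistent outside any neighborhood of $\theta$.

Hence the total variation distance between the posterior law of $\sqrt n\,\Gamma_\theta\vartheta$ and $\mathcal N(Z_n,\Gamma_\theta/J)$ tends to zero in probability, where $Z_n=J^{-1}n^{-1/2}\sum_i\psi(u_i)\Gamma_\theta X_i$. The central limit theorem gives
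$$
\xi_n:=Z_n-\sqrt n\,\Gamma_\theta\hat\theta_n=\frac1{\sqrt n}\sum_i\Big(\frac{\psi(u_i)}J-\frac1{e_1}\Big)\Gamma_\theta X_i+o_{\rm P}(1)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\mathcal L(q)}{dJ}\Gamma_\theta\Big).
$$
Consider the hemisphere $\{\vartheta:\vartheta'\Gamma_{\hat\theta_n}\xi_n>0\}$. It has mass $1/2$ under $\mathrm{FvML}(\hat\theta_n,K)$ for every $K$. When $\sqrt n(\vartheta-\theta)$ is bounded,
$$
\sqrt n\,\vartheta'\Gamma_{\hat\theta_n}\xi_n=(\sqrt n\,\Gamma_\theta\vartheta-Z_n)'\xi_n+\|\xi_n\|^2+o_{\rm P}(1).
$$
So its posterior mass is $\Phi(\sqrt J\|\xi_n\|)+o_{\rm P}(1)$, where $\Phi$ is the standard normal distribution function. By (3.1) and invariance,
$$
\liminf_n\,\inf_K\delta_n(q,K)\ge\mathrm E\,\Phi\Big(\sqrt{\mathcal L(q)\chi_d^2/d}\Big)-\frac12 .
$$
Since $\inf_d\mathrm P[\chi^2_d\ge d/2]>0$, the lower bound follows. $\square$

**Proof of Proposition 3.1.** Put $\beta=b\kappa^b$, so that $\psi(s)=\beta|s|^{b-1}$. We may assume that $\beta/p$ exceeds a large constant. Let $\tilde{\mathrm E}[\,\cdot\,]=\mathrm E[\,\cdot\,v^2]/m$. Under $\tilde{\mathrm E}$, $u$ has density $\tilde\pi(s)\propto(1-s^2)^{d/2}e^{\kappa^bs^b}$. On $(0,1)$,
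$$
\big((1-s^2)\tilde\pi\big)'=-G\tilde\pi,\qquad G(s)=(d+2)s-\beta s^{b-1}(1-s^2).
$$
There is $s_b\in(1/2,1)$, depending only on $b$, such that $G'\ge\beta$ on $[s_b,1]$. So $G$ has a zero $s_0\in(s_b,1)$, with $1-s_0\le(d+2)/\beta$.

Let $V=\tilde{\mathrm E}[(u-s_0)^2;u\ge s_b]$. Integration by parts, whose boundary term at $s_b$ is non-positive, gives
$$
\beta V\le\int_{s_b}^1(s-s_0)G\tilde\pi\,ds\le\tilde{\mathrm E}[v^2;u\ge s_b]\le2\sqrt V+\frac{2(d+2)}\beta .
$$
Hence $V\le Cd/\beta^2$.

Bound the normalizing integral of $\tilde\pi$ from below on a fixed closed subinterval of $(s_b,1)$. This gives $\tilde\pi\le Ce^{Cd-c\beta}\le Ce^{-c\beta/2}$ on $[-1,s_b]$. Thus $m\le\mathrm E[v^4]/m=\tilde{\mathrm E}[v^2]\le Cd/\beta$.

Take $\lambda=\beta s_0^{b-1}\asymp\beta$. As $|s|^{2b-2}$ is integrable,
$$
D(q_{\kappa,f_b},\lambda)=\frac{m\beta^2}\lambda\,\tilde{\mathrm E}\big[(|u|^{b-1}-s_0^{b-1})^2\big]\le Cd\,\big(V+e^{-c\beta/2}\big)\le\frac{Cd^2}{\beta^2}.
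$$
Theorem 3.1 completes the proof. $\square$

### A.4. Proofs of Theorems 4.1 and 4.2

We start with an elementary fact.

**Lemma A.3.** *Suppose that $\|P_n-Q_n\|_{\rm TV}+\|P_n'-Q_n'\|_{\rm TV}\to0$ and that $\log(dQ_n'/dQ_n)$ is tight under $Q_n$. Then $\log(dP_n'/dP_n)=\log(dQ_n'/dQ_n)+o_{\rm P}(1)$ under $P_n$.*

**Proof.** We have $dP_n/dQ_n\to1$ in $Q_n$-probability and $dP_n'/dQ_n'\to1$ in $Q_n'$-probability. The latter also holds in $Q_n$-probability, because $Q_n(B)\le Q_n[dQ_n'/dQ_n<\varepsilon]+Q_n'(B)/\varepsilon$. The conclusion follows under $Q_n$, hence under $P_n$. $\square$

**Proof of Theorem 4.1.** Write $\Gamma=\Gamma_\theta$ and $\theta_n=\theta+\nu_n\tau_n$, so that $\theta'\tau_n=-\nu_n\|\tau_n\|^2/2$.

(iii)⇒(ii). Apply Theorem 3.1 with sample sizes $n$ and $1$, and use $D_1\le D_n$ and (2.1).

(ii)⇒(i). With $K=\nu_n^{-2}$, we have exactly
$$
\log\frac{d\mathrm Q_{\theta_n}}{d\mathrm Q_\theta}=\nu_n^{-1}\tau_n'\hat\theta_n=\nu_n^{-1}\tau_n'\Gamma\hat\theta_n-\frac12\|\tau_n\|^2\,\theta'\hat\theta_n .
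$$
By (2.1) and rotational symmetry, $\nu_n^{-1}\Gamma\hat\theta_n\to\mathcal N(0,\Gamma)$ and $\theta'\hat\theta_n\to1$ under $\mathrm Q_\theta$, hence under $\mathrm P^{(n)}_{\theta,q_n}$. Also $\|\bar X_n\|\to1$ in probability, since $\bar u\le\|\bar X_n\|\le1$ and $\mathrm E\bar u\to1$. Thus $\Delta_n=\nu_n^{-1}\Gamma\hat\theta_n+o_{\rm P}(1)$, and Lemma A.3 gives (4.1).

(i)⇒(iii). *Step 1: truncation.* Put $Y_i=\sqrt{\lambda_n}\,\Gamma X_i$, so that $\Delta_n=n^{-1/2}\sum_iY_i$. The summands are i.i.d. and symmetric. The $n$th power of their real characteristic function converges locally uniformly to a positive limit, so they form a null array.

For a symmetric null array $(\xi_{ni})$, convergence of the row sums to $\mathcal N(0,1)$ implies $\sum_i\mathrm P[|\xi_{ni}|>\varepsilon]\to0$ for each $\varepsilon>0$, and $\sum_i\mathrm E[\xi_{ni}^2;|\xi_{ni}|\le1]\to1$ (Kallenberg, 2002, Theorem 5.15). Apply this to each tangent coordinate and use rotational symmetry. We obtain $\varepsilon_n\to0$ such that
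$$
n\,\mathrm P[\|Y_1\|>\varepsilon_n\sqrt n]\to0,\qquad\mathrm E\big[Y_1Y_1';\|Y_1\|\le\varepsilon_n\sqrt n\big]\to\Gamma .
$$
Chebyshev's inequality for the truncated variables then gives
$$
\frac1n\sum_iY_iY_i'=\Gamma+o_{\rm P}(1). \tag{A.8}
$$
Conditioning $q_n$ on $\{v\le\varepsilon_n\sqrt{n/\lambda_n}\}$ changes $\sqrt{q_n}$ by $o(n^{-1/2})$ in $L^2$. This does not affect (iii), and it preserves (i) by Lemma A.3. We may thus assume that $h=\sqrt{q_n}$ vanishes outside this set.

*Step 2: expansion in quadratic mean.* Define
$$
r_n(x)=c_n^{-1}\Big(1+\frac{\lambda_n}2\theta_n'\Gamma x\Big)h_\theta(x),\qquad c_n^2=1+\frac{\mathrm E(\tau_n'Y_1)^2}{4n}.
$$
Since $\lambda_n\theta_n'\Gamma X_i=\tau_n'Y_i/\sqrt n$, the function $r_n$ has norm one and is non-negative for large $n$.

Let $L_n^*$ and $L_n$ be the likelihood ratios, with respect to $\mathrm P^{(n)}_{\theta,q_n}$, of $n$-samples from $r_n^2$ and from $h_{\theta_n}^2$. A Taylor expansion and (A.8) give
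$$
\log L_n^*=2\sum_i\log\Big(1+\frac{\tau_n'Y_i}{2\sqrt n}\Big)-n\log c_n^2=\tau_n'\Delta_n-\frac12\tau_n'\Gamma\tau_n+o_{\rm P}(1).
$$
By (i), $L_n^*-L_n\to0$ in probability. The variables $L_n^*$ have mean one, as do all their subsequential limits in law. So they are uniformly integrable.

The total variation distance between the two product laws equals $\mathrm E(L_n^*-L_n)_+$, and therefore tends to zero. Their Hellinger affinity $(1-\|r_n-h_{\theta_n}\|_2^2/2)^n$ then tends to one, that is, $n\|r_n-h_{\theta_n}\|_2^2\to0$. Now $c_n=1+O(1/n)$, and $(\tau_n)$ was an arbitrary bounded sequence. Hence
$$
\eta_n:=\sup_{\|\vartheta-\theta\|\le2\nu_n}\Big\|h_\vartheta-h_\theta-\frac{\lambda_n}2(\vartheta'\Gamma x)h_\theta\Big\|_2=o(n^{-1/2}). \tag{A.9}
$$

*Step 3: smoothing.* Let $k$ be the profile proportional to $(s-1+\nu_n^2)_+^2$. Its normalizing integral has order $\nu_n^{d+4}$, which gives $\int k'(u)v\,d\sigma=O(1/\nu_n)$. By symmetry and (A.4),
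$$
\int k'(\vartheta'\theta)\,\Gamma\vartheta\,d\sigma(\vartheta)=0,\qquad\int k'(\vartheta'\theta)\,\Gamma\vartheta\vartheta'\Gamma\,d\sigma(\vartheta)=\gamma_n\Gamma,
$$
where $\gamma_n=\int uk(u)\,d\sigma\in[1-\nu_n^2,1]$.

By invariance, $\int h(x'\vartheta)k(\vartheta't)\,d\sigma(\vartheta)$ is a function $\tilde h(x't)$ of $x't$ alone. It is $C^1$ in $t$, hence in $x$. By (A.9), $\|\tilde h_\theta-h_\theta\|_2\le\eta_n$, because the linear term integrates to zero. Differentiating in $t$ at $t=\theta$ and using (A.9) again gives
$$
\tilde h'(u)\,\Gamma x=\int h_\vartheta(x)k'(\vartheta'\theta)\,\Gamma\vartheta\,d\sigma(\vartheta)=\frac{\lambda_n\gamma_n}2h_\theta\,\Gamma x+\epsilon_n(x),
$$
where $\|\epsilon_n\|_2=O(\eta_n/\nu_n)=o(\sqrt{\lambda_n})$. Consequently,
$$
(2\tilde h'-\lambda_n\tilde h)(u)\,\Gamma x=\lambda_n(\gamma_nh_\theta-\tilde h_\theta)\,\Gamma x+2\epsilon_n(x).
$$
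Here $\|\gamma_nh_\theta-\tilde h_\theta\|_2\le\nu_n^2+\eta_n=o(n^{-1/2})$. On the supports of $h_\theta$ and $\tilde h_\theta$, we have $\|\Gamma x\|\le\varepsilon_n\sqrt{n/\lambda_n}+2\nu_n=O(\sqrt{n/\lambda_n})$. So the right side has norm $o(\sqrt{\lambda_n})$. The profile $\tilde q=\tilde h^2/\|\tilde h\|_2^2$ then shows that $D_n(q_n,\lambda_n)\to0$. $\square$

**Proof of Theorem 4.2.** Theorems 2.1 and 3.1 give (iii)⇒(ii). Under (ii), the case $n=1$ shows that $u\to1$ in probability. Theorem 4.1 then gives (i), with $\lambda_n=\lambda_f(\kappa_n)$.

Assume (i), and put
$$
E_n(\kappa)=\inf_{\lambda>0}\{D_n(q_{\kappa,f},\lambda)+1/\lambda\},\qquad E(\kappa)=\sup_nE_n(\kappa).
$$
By Theorem 4.1, $E_n(\kappa_n)\to0$ for every $\kappa_n\to\infty$. We claim that $E(\kappa)\to0$. If not, since $E_n$ increases with $n$, there are $\kappa^{(j)}\to\infty$ and $n_1<n_2<\cdots$ with $E_{n_j}(\kappa^{(j)})\ge c>0$. Setting $\kappa_n=\kappa^{(j)}$ for $n_{j-1}<n\le n_j$ gives a contradiction.

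Fix $\kappa$ with $E(\kappa)<1$, and write $q=q_{\kappa,f}$. Choose regular $\tilde q_n$ and $l_n>0$ with
$$
D(\tilde q_n,l_n)+n\|\sqrt{\tilde q_n}-\sqrt q\|_2^2+1/l_n\le E(\kappa)+1/n .
$$
Then $\sqrt{\tilde q_n}\to\sqrt q$ in $L^2$, so the mean of $v^2$ under $\tilde q_n$ has a positive limit. By Lemma A.1, $(l_n)$ is bounded, and $l_n\ge1$ eventually. It follows that $\sqrt{\tilde q_n}$ is bounded in $W^{1,2}$.

Along a subsequence, $l_n\to\lambda(\kappa)$ and $\sqrt{\tilde q_n}\to\sqrt q$ weakly in $W^{1,2}$. Weak lower semicontinuity gives $D(q,\lambda(\kappa))+1/\lambda(\kappa)\le E(\kappa)$. Theorem 2.1 now yields (iii). $\square$

### A.5. Proofs of Theorem 4.3 and Proposition 5.1

**Proof of Theorem 4.3.** Property $\mathrm{LAN}(\lambda_n)$ is unchanged when $\lambda_n$ is replaced by an equivalent sequence. So (i) follows from Proposition 2.1 and Theorem 4.2.

Let $b\le1/2$, drop the index $n$, and put $h=\sqrt q$ and $A=q(0)$. We have $s^b-1\le b(s-1)$ on $[-1,1]$, with equality to first order at $s=1$. Laplace's method then shows that $A\asymp\lambda^{d/2}e^{-\kappa^b}$, and that $\lambda(1-u)$ converges to $\mathrm{Gamma}(d/2,1)$ with bounded moments. Moreover, $2h'(s)=\lambda|s|^{b-1}h(s)$. When $n\ge\kappa^4$,
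$$
B:=A\lambda\int_\nu^{1/4}s^{2b-2}\,ds\asymp\zeta_n. \tag{A.10}
$$
Along indices with $n\le\lceil\kappa^4\rceil$, we always have $\zeta_n\to0$.

*Sufficiency in (ii).* Let $\zeta_n\to0$. Since $D_n$ increases with $n$, we may replace $n$ by $\max(n,\lceil\kappa^4\rceil)$. Then $\nu\le1/\kappa$ eventually.

Let $\tilde h$ equal $h$ outside $[-\nu,\nu]$ and interpolate linearly inside. For $|s|\le1/\kappa$, we have $h\le2\sqrt A$ and $h'\le\sqrt A\,\lambda|s|^{b-1}$. As $n\nu^2=1/\lambda$,
$$
n\|h-\tilde h\|_2^2+\frac1\lambda\int_{-1/\kappa}^{1/\kappa}(2\tilde h'-\lambda\tilde h)^2\,ds\le C\big(A\lambda\nu^{2b-1}+B+A\lambda\big)\le CB .
$$
The region $\{s\le1/2,\ |s|\ge1/\kappa\}$ contributes to $D$ at most a power of $\kappa$ times $e^{-(1-2^{-b})\kappa^b}$. The region $\{s>1/2\}$ contributes
$$
\lambda\,\mathrm E\big[(u^{b-1}-1)^2v^2;u>1/2\big]\le C\lambda\,\mathrm E[(1-u)^3]\to0 .
$$
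After normalizing $\tilde h$, we obtain $D_n(q,\lambda)\to0$, and Theorem 4.1 applies.

*Necessity in (ii).* Suppose that $\mathrm{LAN}(\lambda_n')$ holds, and that $\zeta_n\ge c>0$ along a subsequence. Along it, $n\ge\kappa^4$ eventually.

By Theorem 4.1, $D_n(q,\lambda')\to0$. Theorem 3.1 with sample size one shows that $\lambda'(1-u)$ has the limit (2.1), so $\lambda'\sim\lambda$. There are thus absolutely continuous functions $\tilde h$ on $[0,1/2]$ with
$$
\int_0^{1/2}(h-\tilde h)^2=o(1/n),\qquad\int_0^{1/2}(2\tilde h'-\lambda'\tilde h)^2=o(\lambda).
$$
Since $\lambda\int_0^{1/2}h^2\to0$ and $\lambda\le n$, we get $\lambda\int_0^{1/2}\tilde h^2\to0$. Hence $\int_0^{1/2}(\tilde h')^2=o(\lambda)$, and
$$
\int_0^{1/4}\big(h(s+\nu)-h(s)\big)^2ds\le3\nu^2\int_0^{1/2}(\tilde h')^2+6\int_0^{1/2}(h-\tilde h)^2=o(1/n).
$$
On the other hand,
$$
h'(s)\ge\tfrac12\sqrt A\,\lambda s^{b-1}\qquad(0<s\le1), \tag{A.11}
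$$
so the left side is at least $cB/n$. Thus $B\to0$, which contradicts (A.10).

*Part (iii).* Again $n\ge\kappa^4$ eventually. Let $\theta_n$ be at angle $\phi=\zeta_n^{-1/4}\nu$ from $\theta$. In polar coordinates in the plane of these two vectors, $x'\theta=r\sin t$ and $x'\theta_n=r\sin(t+\phi)$. Under $\sigma$, the angle $t$ is uniform and independent of $r$, and $\sigma[r\ge1/2]>0$.

For $r\ge1/2$ and $\nu\le t\le1/4$, (A.11) gives $h_{\theta_n}-h_\theta\ge c\sqrt A\,\lambda\phi\,t^{b-1}$. Therefore
$$
n\|h_{\theta_n}-h_\theta\|_2^2\ge c\,\zeta_n^{-1/2}B\to\infty .
$$
The Hellinger affinity of the two product laws tends to zero, so their total variation distance tends to one. $\square$

**Proof of Proposition 5.1.** We have $W_n=d\|\Delta_n\|^2/(n^{-1}\sum_i\|Y_i\|^2)$. By (A.8), $W_n=\|\Delta_n\|^2+o_{\rm P}(1)$. The same holds for $S_n$, since $\hat\theta_n'\theta_0\to1$ in probability. The local powers follow from (4.1) and Le Cam's third lemma. The maximin property follows because the chi-square test is maximin in the limiting Gaussian shift experiment. $\square$
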